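\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathbf{T}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}

\title{On learning constraints of bounded size\\ at all horizons of a temporal problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ASP and SAT solvers attack a temporal problem one horizon at a time, and the nogoods they learn can often be reused at other time steps and other horizons. We ask what this process can achieve in the limit, when every learned nogood has at most $k$ literals and is justified by unit propagation. The answer depends on whether the encoding allows idle steps. For \emph{idling} encodings, a syntactic class that includes the usual STRIPS encoding with optional actions, all learnable nogoods at all horizons are exactly the instances of finitely many schemata, and these can be computed. For each fixed $k$, we also decide in time polynomial in the size of the one-step nogoods whether such learning refutes \emph{every} horizon of an idling problem, although the first horizon at which it fails can be exponentially large. For \emph{internal} programs, where learned nogoods are known to generalize to all time steps, the same question is undecidable for every $k\ge2$, and the first failing horizon has no computable bound. For $k=1$ it is decidable.

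\smallskip\noindent
\emph{Keywords:} Answer Set Solving, Temporal Reasoning, Planning, Nogood Learning
\end{abstract}

\section{Introduction}\label{sec:intro}

A temporal problem is usually solved by unrolling its transition relation to a horizon $n$, calling a solver, and increasing $n$ if there is no solution. Romero, Schaub and Strauch~\cite{rss} showed that, for the programs they call \emph{internal}, a nogood learned in one such call may be shifted to every time step and reused in every other call. They make planning encodings fit their framework by allowing steps in which no action occurs. Their implementation reuses nogoods with at most 50 literals whose time steps differ by at most 10, and these limits were chosen by experiment.

This settles when reuse is sound, but not where it leads. As the horizon grows, the literals of a nogood can move apart, so infinitely many nogoods of a given size remain to be tried, even up to shifting. Is there a point after which nothing essentially new can be learned? Can one tell in advance whether small nogoods will refute all horizons, and thereby prove that the problem has no solution?

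We answer these questions for learning in which every nogood has at most $k$ literals and is justified by unit propagation.
\begin{itemize}
\item For \emph{idling} problems and fixed $k$, it is decidable in polynomial time whether all horizons are refuted (Theorem~\ref{thm:alg}). If they are not, learning fails from an at most exponential horizon on, and exponential horizons do occur.
\item For idling encodings, finitely many computable schemata describe exactly the nogoods that can ever be learned (Theorem~\ref{thm:basis}). They generalize a nogood by changing the distances between its literals as well as its position.
\item For internal programs and each $k\ge2$, it is undecidable whether all horizons are refuted (Corollary~\ref{cor:undec}). So the behavior of this incomplete method cannot be predicted, although solvability itself is in PSPACE. Moreover, no limit on the time span of the nogoods is adequate in general (Corollary~\ref{cor:degree}).
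\end{itemize}
Our size bound applies to every nogood learned along the way, whereas the filter of~\cite{rss} applies only to those that are reused. The results concern what can be learned, and not what a particular heuristic will find.

Section~\ref{sec:example} presents an example, and Section~\ref{sec:background} recalls temporal nogoods. Section~\ref{sec:learning} defines learning with bounded size. Section~\ref{sec:idling} treats idling encodings, and Section~\ref{sec:internal} treats internal programs. Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

Replicating learned clauses over time goes back to bounded model checking~\cite{strichman} and was brought to ASP by \emph{ginkgo}~\cite{ginkgo}. The closest precedent for our positive results is the planning graph, which levels off after polynomially many steps~\cite{blum}. Rintanen~\cite{rintanen} explained its contents by the learning of two-literal clauses. Long-distance mutexes~\cite{londex,sideris} are particular families of two-literal constraints across time steps. We deal with all learnable nogoods of a given size, at arbitrary distances. For a single finite formula, bounded width is closely related to clause learning~\cite{aft,jeavons} and is decided by saturation. We know of no earlier decision procedure or undecidability result for all horizons together.

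Our algorithm reduces the question to a boundedness problem for shortest paths. We solve that problem with a game technique due to Colcombet and L\"oding~\cite{cl} and Boja\'nczyk~\cite{bojanczyk}: one player keeps the cheapest runs, and a finite-memory strategy is pumped. The reduction, and the game that is polynomial for fixed $k$, are our contribution. The lower bound in Section~\ref{sec:internal} uses families of partial assignments as in~\cite{ad}, and Riis' idea of answering queries about a finite structure according to an infinite one~\cite{riis}.

\section{An example}\label{sec:example}

Consider gears $0,\dots,r$, each in one of the positions $0,\dots,4$. In one step, each gear rests or moves to an adjacent position. If gear $j+1$ is in position $0$ or $4$, then gear $j$ must be in position $0$. If gear $j+1$ is in position $2$, then gear $j$ must be in position $4$. Initially all gears are in position $0$, and the goal is to bring gear $r$ to position $4$.

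Let \texttt{g(J,C,T)} state that gear \texttt{J} is at least in position \texttt{C} at time \texttt{T}. While gear $j+1$ travels from $0$ to $4$, gear $j$ must travel there and back. Using only nogoods with two literals, a solver can therefore learn all instances of
\begin{verbatim}
  :- not g(J,1,T1), g(J,4,T2), |T1-T2| < 2**J.
\end{verbatim}
where we omit domain predicates. Shifting alone does not give this schema, since it preserves the distance between \texttt{T1} and \texttt{T2}.

These nogoods refute the first $2^r-1$ horizons, yet the problem has a solution. If we forbid position $4$ for gear $0$, then all horizons are refuted. To tell the two cases apart by trying horizons, one has to ground a program of exponential size. Our algorithm works on the description of a single step and takes polynomial time.

It matters here that the gears may rest. A derivation for some distance then yields derivations for all smaller distances. Without idle steps, a nogood can depend on the exact positions of its literals, and we will see that these positions can serve as the counters of a machine.

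\section{Background}\label{sec:background}

We follow the notation of~\cite{rss}. A \emph{literal} has the form $\T v$ or $\F v$, and $\overline\sigma$ is the complement of $\sigma$. We also treat the constants $\top$ and $\bot$ as complementary literals. A \emph{nogood} is a finite set of literals that must not all hold.

Let $V$ be a finite set of variables, and let $V'$ consist of their primed copies. A \emph{temporal nogood} $\psi$ is a nogood over $V\cup V'$. Its instance $\psi[t]$, for $t\in\Z$, replaces $v$ by the variable $v[t]$ of step $t$, and $v'$ by $v[t-1]$. For a finite set $\Psi$ of temporal nogoods, $\Psi[1,n]$ and $\Psi[\Z]$ are the sets of instances with $t\in[1,n]$ and $t\in\Z$. The \emph{degree} of a nogood is the difference between its largest and smallest step.

A \emph{problem} is a triple $P=(\Psi,I,F)$, where $I$ and $F$ are sets of literals over $V$. We write $H_n=I[0]\cup F[n]$. A \emph{solution} at horizon $n\ge1$ is a total assignment that contains $H_n$ and no nogood of $\Psi[1,n]$. Throughout, $N$ is $|V|$ plus the total size of $\Psi$.

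A \emph{temporal logic program} has rules over current and primed atoms, where heads are current and each integrity constraint mentions a current atom. It induces a set $\Psi$ whose variables are its atoms and rule bodies. Our programs are tight, and for them $\Psi$ consists of the completion nogoods. If a program chooses all atoms freely and otherwise has only integrity constraints, then $\Psi$ is simply the set of those constraints. The \emph{transition graph} has an edge from a set of atoms $X$ to a set of atoms $Y$ if the program admits $Y$ after $X$. The program is \emph{internal} if every node of this graph has a predecessor and a successor.

\section{Learning nogoods of bounded size}\label{sec:learning}

For a set $\Delta$ of nogoods and a set $S$ of literals, let $\cl(\Delta,S)$ be the least set $C\supseteq S\cup\{\top\}$ of literals such that
\begin{itemize}
\item $\sigma\in C$ whenever $\nu\setminus\{\overline\sigma\}\subseteq C$ for some $\nu\in\Delta$, and
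\item $C$ contains all literals if it contains two complementary ones.
\end{itemize}
Thus $\bot\in\cl(\Delta,S)$ means that unit propagation reaches a conflict.

Let $k\ge1$, and let $H$ be a set of literals, the \emph{assumptions}. We define $L_k(\Delta,H)$ as the least set $L$ of nogoods such that
\[
|\delta|\le k \ \text{ and }\ \bot\in\cl(\Delta\cup L,H\cup\delta)\quad\text{imply}\quad\delta\in L .
\]
Conflict analysis produces nogoods that pass this propagation test. Hence $L_k(\Delta,H)$ covers every solver run on $\Delta$ whose learned nogoods have at most $k$ literals outside $H$. It also contains every nogood with a resolution derivation of width $k$. Constants in nogoods are only a convenience: $\top$ can be deleted, and a nogood with $\bot$ propagates nothing. For finite $\Delta$, membership of $\delta$ is decided by saturation, since variables outside $\Delta$, $H$ and $\delta$ can be replaced by constants.

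A nogood is \emph{$k$-learnable} if it belongs to $L_k(\Psi[\Z],\emptyset)$. Derivations are finite, so this means that some shift of it belongs to $L_k(\Psi[1,n],\emptyset)$ for some $n$. The $k$-learnable nogoods are closed under both learning and shifting. They are the limit of learning and generalizing, with size at most $k$, over all horizons.

Horizon $n$ is \emph{$k$-refuted} if $\emptyset\in L_k(\Psi[1,n],H_n)$. It is \emph{$k$-refuted with generalization} if $\emptyset\in L_k(\Psi[\Z],H_n)$. In the second case, all $k$-learnable nogoods are available. Our questions now read:
\begin{itemize}
\item[] \emph{Which nogoods are $k$-learnable? Is every horizon $k$-refuted?}
\end{itemize}

\section{When can learned nogoods be stretched?}\label{sec:idling}

Suppose that $V$ is divided into \emph{fluents} and \emph{events}, and that events never occur primed in $\Psi$. An \emph{idle substitution} $\iota$ maps each event literal to an unprimed fluent literal or a constant, and respects complements. It gives the value of an event in a step where nothing happens. For fluent literals we set $\iota(\sigma')=\iota(\sigma)=\sigma$.

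We call $\Psi$ \emph{idling} if it comes with such a substitution and, for every $\psi\in\Psi$, the set $\iota(\psi)$ contains
\begin{itemize}
\item the constant $\bot$, or
\item two complementary literals, or
\item a \emph{state constraint}, that is, a nogood $\chi$ over unprimed fluents such that both $\chi$ and its primed copy $\chi'$ belong to $\Psi$.
\end{itemize}
A problem is \emph{idling} if $\Psi$ is idling and $I$ and $F$ are nonempty sets of fluent literals. Assumptions on events at step $0$ can be dropped, because these variables do not occur in $\Psi[1,n]$.

Consider the STRIPS encoding of~\cite{rss} with at most one action per step. It has a choice rule for each action $o$ and the following rules:
\[
\begin{array}{ll}
\bot\leftarrow o_1,o_2 & \text{for distinct actions } o_1,o_2,\\
\bot\leftarrow o,\neg f' & \text{for each precondition $f$ of $o$},\\
f\leftarrow o & \text{for each $f$ added by $o$},\\
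f\leftarrow f',\neg o_1,\dots,\neg o_r & \text{where $o_1,\dots,o_r$ are the actions deleting $f$}.
\end{array}
\]

\begin{proposition}\label{prop:strips}
The completion nogoods of this encoding are idling.
\end{proposition}

A fluent literal of step $t$ has the \emph{point} $t$. An event literal of step $t$ has the points $t-1$ and $t$. The points of a collection of literals are those of its members, and its \emph{gaps} are the intervals between consecutive points.

To treat our two questions together, we define a \emph{target} as a pair $(H,\delta)$, where $H$ consists of fluent literals of at most two steps and $|\delta|\le k$. It \emph{holds} if $\delta\in L_k(\Psi[\Z],H)$. We change the length of a gap by shifting all literals after it. We do this only to gaps of length at least $2$, so the two points of an event stay adjacent.

\begin{proposition}\label{prop:shrink}
Let $\Psi$ be idling and let the target $(H,\delta)$ hold.
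\begin{enumerate}
\item[(i)] If its points lie in $[0,n]$, where $n\ge1$, then $\delta\in L_k(\Psi[1,n],H)$.
\item[(ii)] It still holds after any of its gaps are shortened to positive lengths.
\end{enumerate}
\end{proposition}

Our main technical result is a converse of (ii): gaps that are long enough can be made arbitrarily long. Below, $Q(s)$ stands for a bound of the form
\[
Q(s)=(sN)^{O(k)}\cdot2^{O(k^2\log(k+1))}.
\]

\begin{theorem}\label{thm:stretch}
Let $\Psi$ be idling, $k\ge1$ and $s\ge2$. There is a number $B(s)$, computable from $N$, $k$ and $s$, with $s\le B(s)\le2^{Q(s)}$ and the following property. Take a target and a nonempty set $\Gamma$ of its gaps, each of length at least $2$, such that the other gaps have total length at most $s$. Then these statements are equivalent:
\begin{enumerate}
\item[(a)] The target holds for all choices of positive lengths for the gaps in $\Gamma$.
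\item[(b)] It holds for some choice in which all these lengths exceed $B(s)$.
\end{enumerate}
Whether they are true can be decided in time $Q(s)$.
\end{theorem}

The idea is to keep the logical form of a derivation and assign new times to it. An instance of $\Psi$ requires two points to be exactly one step apart. If $\Psi$ is idling, it suffices that they are \emph{at most} one step apart. The admissible times are then the solutions of a system of difference constraints, and the longest distance that a derivation supports is the length of a shortest path in a graph. We decide whether this length is unbounded over all derivations by a parity game whose number of priorities depends only on $k$.

Applying the theorem to the target $(H_2,\emptyset)$ answers our second question.

\begin{theorem}\label{thm:alg}
Let $P$ be an idling problem and $k\ge1$. The $k$-refuted horizons are the same with and without generalization, and they form an initial segment of the positive integers. Whether all horizons are $k$-refuted can be decided in time
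\[
Q(2)=N^{O(k)}\cdot2^{O(k^2\log(k+1))}.
\]
If they are not, then no horizon above $2^{Q(2)}$ is $k$-refuted.
\end{theorem}

For each fixed $k$, this is a sound polynomial-time test for unsolvability. It succeeds whenever each horizon separately has a refutation with nogoods of size $k$. These refutations need not resemble each other, and their degrees need not be bounded. The gears show that the exponential bound cannot be avoided.

\begin{proposition}\label{prop:gears}
For every $r\ge1$ there is a solvable idling problem of size $O(r)$ whose horizons $1,\dots,2^r-1$ are all $2$-refuted.
\end{proposition}

We turn to the first question. A \emph{schema} is obtained from a nogood by replacing its points with integer variables $T_0<\dots<T_r$ and adding conditions $T_i-T_{i-1}\le g_i$, with constants $g_i$, for some of the indices $i$.

\begin{theorem}\label{thm:basis}
Given an idling $\Psi$ and $k\ge1$, one can compute a finite set of schemata whose instances are exactly the $k$-learnable nogoods.
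\end{theorem}

Once these instances are added to $\Psi$, learning without assumptions yields no further nogood of size at most $k$, at any horizon. The schemata do not depend on the initial state or the goal. We claim no polynomial bound on their number.

\section{From idling to internal programs}\label{sec:internal}

Internality suffices for shifting nogoods, so one might expect it to suffice for Theorem~\ref{thm:alg} as well. It does not.

A \emph{two-counter machine} $M$ has finitely many states, an initial state $q_0$, and instructions $(q,h,\mathit{op},p)$. Such an instruction leads from state $q$ to state $p$ and applies $\mathit{op}\in\{\mathit{inc},\mathit{dec},\mathit{zero}\}$ to counter $h\in\{1,2\}$. Here $\mathit{dec}$ requires a positive counter, and $\mathit{zero}$ requires the value $0$. The machine is deterministic and starts in the configuration $(q_0,0,0)$. It is undecidable whether its counters stay bounded, since halting is undecidable~\cite{minsky} and a bounded machine can be simulated until it halts or repeats a configuration.

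Given $M$ and $K\ge2$, we define a problem $P_{M,K}$. We call the numbers $1,\dots,D$, with $D=5K+2$, \emph{names}. For a pair of names $\ii=(i_1,i_2)$, the pair $\ii[h{:=}j]$ has $j$ in component $h$ and otherwise agrees with $\ii$. The atoms are $a$, $b$, $\lo$, $\hi$ and
\[
x_i,\qquad u_{q,\ii},\qquad y^h_{q,\ii}
\]
for all names $i$, pairs $\ii$, states $q$ and counters $h$. Time steps represent counter values. The atom $x_i$ says that the current step has the name $i$. The atom $u_{q,\ii}$ declares unreachable the configuration with state $q$ whose counter values are named by $\ii$. The atom $y^h_{q,\ii}$ abbreviates $x_{i_h}\wedge u_{q,\ii}$.

We take the following nogoods for all $q$, $h$ and $\ii$, together with their primed copies:
\begin{align}
&\{\F x_1,\dots,\F x_D\} \label{n:name}\\
&\{\T y^h_{q,\ii},\F x_{i_h}\},\quad \{\T y^h_{q,\ii},\F u_{q,\ii}\},\quad \{\F y^h_{q,\ii},\T x_{i_h},\T u_{q,\ii}\} \label{n:def}\\
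&\{\T\lo,\T x_{i_1},\T x_{i_2},\T u_{q_0,\ii}\} \label{n:start}\\
&\{\T\hi,\T x_{i_h},\F u_{q,\ii}\} \label{n:end}\\
&\{\T\lo,\T y^h_{p,\ii},\F y^h_{q,\ii}\}\qquad\text{for each instruction }(q,h,\mathit{zero},p). \label{n:zero}
\end{align}
We further take
\begin{align}
&\{\T u'_{q,\ii},\F u_{q,\ii}\},\quad\{\F u'_{q,\ii},\T u_{q,\ii}\} \label{n:keep}\\
&\{\T y^h_{p,\ii}\}\cup\{\F (y^h_{q,\ii[h:=j]})'\mid 1\le j\le D\}\qquad\text{for each }(q,h,\mathit{inc},p) \label{n:inc}\\
&\{\T (y^h_{p,\ii})'\}\cup\{\F y^h_{q,\ii[h:=j]}\mid 1\le j\le D\}\qquad\text{for each }(q,h,\mathit{dec},p). \label{n:dec}
\end{align}
We extend all these nogoods by the \emph{guard} $\{\T a',\T b\}$, and then add the two unguarded nogoods $\{\T a',\F a\}$ and $\{\T b,\F b'\}$. The program chooses all atoms freely and has these nogoods as its integrity constraints. Finally, $I=\{\T a,\T\lo\}$ and $F=\{\T b,\T\hi\}$.

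The table $u$ is finite and cannot describe a long computation faithfully. But a nogood with $K$ literals mentions too few names to reveal this.

\begin{theorem}\label{thm:machine}
The program of $P_{M,K}$ is internal. For all $n\ge1$ and $2\le k\le K$, horizon $n$ is $k$-refuted iff some counter of $M$ reaches the value $n$. The same holds with generalization.
\end{theorem}

\begin{corollary}\label{cor:undec}
Fix $k\ge2$ and consider problems with internal programs. The following hold with or without generalization.
\begin{enumerate}
\item[(i)] It is undecidable whether all horizons are $k$-refuted. No algorithm even distinguishes the problems where all horizons are $2$-refuted from those where only finitely many are $k$-refuted.
\item[(ii)] This remains so for problems known to have no solution.
\item[(iii)] The first horizon that is not $k$-refuted, when it exists, is not bounded by any computable function of the size of the problem.
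\end{enumerate}
\end{corollary}

The bound $k\ge2$ is optimal. Let $L_{k,d}$ be defined like $L_k$, but admitting only nogoods of degree at most $d$. In particular, $L_1=L_{1,0}$.

\begin{proposition}\label{prop:mso}
Given any problem, $k$ and $d$, it is decidable whether $\emptyset\in L_{k,d}(\Psi[1,n],H_n)$ for all $n\ge1$. The same holds with $\Psi[\Z]$ in place of $\Psi[1,n]$.
\end{proposition}

A limit on the degree thus restores decidability. It follows that it must lose refutations, even if it is chosen separately for each problem.

\begin{corollary}\label{cor:degree}
For every $K\ge2$ there is a problem with an internal program such that all horizons are $2$-refuted, but for every $d$ there is an $n$ with $\emptyset\notin L_{K,d}(\Psi[\Z],H_n)$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Idle steps were used in~\cite{rss} to make the shifting of nogoods sound. We have shown that they also make the limit of learning with bounded size computable, and that for fixed size a polynomial-time algorithm tells whether this learning refutes all horizons. Soundness of shifting alone gives no such algorithm: for internal programs the question is undecidable already with two literals.

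We have not implemented the algorithm, and its constants are large. It remains open whether the distance bounds in Theorem~\ref{thm:basis} are always singly exponential for fixed $k$, and how hard it is to compute the last $k$-refuted horizon of an idling problem exactly.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:strips}]
The events are the actions and the rule bodies. Let $B_f$ be the body of the inertia rule for $f$. Set $\iota(\T B_f)=\T f$, and set $\iota(\T o)=\iota(\T\{o\})=\bot$ for every action $o$ and body $\{o\}$. Every nogood with a literal $\T o$ or $\T\{o\}$ is mapped to a set containing $\bot$. The remaining nogoods are
\[
\{\F B_f,\T f',\F o_1,\dots,\F o_r\},\qquad\{\T B_f,\F f'\},\qquad\{\F f,\T B_f\},
\]
and the support nogood of $f$, which contains $\T f$ and $\F B_f$. Each is mapped to a set containing $\T f$ and $\F f$.
\end{proof}

\subsection{Retiming derivations}

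A \emph{judgment} is a triple $(H,\delta,\sigma)$, where $(H,\delta)$ is a target and $\sigma$ is a literal. It is \emph{valid over} $\Delta$ if
$\sigma\in\cl(\Delta\cup L_k(\Delta,H),H\cup\delta)$,
and \emph{valid} if it is valid over $\Psi[\Z]$. So $(H,\delta)$ holds iff $(H,\delta,\bot)$ is valid. There are four kinds of \emph{inferences} with conclusion $(H,\delta,\sigma)$, with these premises:
\begin{enumerate}
\item[(R1)] none, if $\sigma\in H\cup\delta\cup\{\top\}$;
\item[(R2)] $(H,\delta,\rho)$ and $(H,\delta,\overline\rho)$, for some literal $\rho$;
\item[(R3)] $(H,\delta,\rho)$ for all $\rho\in\nu\setminus\{\overline\sigma\}$, for some $\nu\in\Psi[\Z]$;
\item[(R4)] $(H,\nu,\bot)$ and $(H,\delta,\rho)$ for all $\rho\in\nu\setminus\{\overline\sigma\}$, for some $\nu$ with $|\nu|\le k$.
\end{enumerate}
These restate the definitions of $\cl$ and $L_k$. Hence a judgment is valid iff it has a \emph{derivation}, that is, a finite tree of inferences. The points of an inference are those of its conclusion and premises. At most $2$ come from $H$, $2k$ from $\delta$, $2$ from $\sigma$, and $2k$ from $\nu$ or $\rho$. So there are at most
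\[
m=4k+4
\]
of them, however large the nogoods of $\Psi$ are.

A \emph{retiming} of a set of integers is a weakly increasing map $\tau$ from that set to $\Z$ such that $\tau(t)-\tau(t-1)\le1$ whenever both values are defined. It acts as follows on the literals whose points lie in its domain. Constants are fixed. A fluent literal $\sigma[t]$ becomes $\sigma[\tau(t)]$. An event literal $\sigma[t]$ becomes $\sigma[\tau(t)]$ if $\tau(t-1)<\tau(t)$, and $\iota(\sigma)[\tau(t)]$ otherwise. This action respects complements and maps judgments to judgments.

\begin{lemma}\label{lem:retime}
Let $\Psi$ be idling and let $\tau$ be a retiming of the points of an inference. Let $\Delta=\Psi[\Z]$, or let $\Delta=\Psi[1,n]$ where $n\ge1$ and $\tau$ takes its values in $[0,n]$. If the images of the premises are valid over $\Delta$, then so is the image of the conclusion.
\end{lemma}

\begin{proof}
Let $L=L_k(\Delta,\tau H)$ and $C=\cl(\Delta\cup L,\tau H\cup\tau\delta)$. We must show that $\tau\sigma\in C$. This is immediate for (R1) and (R2). For (R3) and (R4), the premises give $\tau\nu\setminus\{\overline{\tau\sigma}\}\subseteq C$. For (R4) we also have $\tau\nu\in L$, and the claim follows.

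For (R3), let $\nu=\psi[t]$. If $\nu$ has both points $t-1$ and $t$, and $\tau$ separates them, then $\tau\nu=\psi[\tau(t)]\in\Delta$ and we are done. Otherwise all points of $\nu$ are sent to one step $r$, and $\tau\nu=\iota(\psi)[r]$. There are three cases.
\begin{itemize}
\item The set $\tau\nu$ contains $\bot$. Then $\bot\in C$ or $\tau\sigma=\top$.
\item It contains two complementary literals. Then both are in $C$, or one of them is $\overline{\tau\sigma}$ and the other one, $\tau\sigma$, is in $C$.
\item It contains $\chi[r]=\chi'[r+1]$ for a state constraint $\chi$. This nogood belongs to $\Delta$, and $\chi[r]\setminus\{\overline{\tau\sigma}\}\subseteq C$.
\end{itemize}
In each case $\tau\sigma\in C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shrink}]
Apply one retiming of $\Z$ to a whole derivation of $(H,\delta,\bot)$, and use Lemma~\ref{lem:retime} from the leaves to the root. For (i), take $\tau(t)=\max(0,\min(n,t))$, which fixes the target. For (ii), let $[u,v]$ be a gap of length at least $2$. Take $\tau(t)=t$ for $t\le u$ and $\tau(t)=t-1$ for $t>u$. Since $u+1$ is not a point of the target, this only shortens the gap by one. Repeat as needed.
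\end{proof}

\subsection{Shortest paths and threads}

Fix $s\ge2$. The \emph{normal form} of a judgment or inference is obtained by shortening every gap longer than $s$ to length $s$, and shifting the least point to $0$. This preserves the order of the points and the value $\min(s,v-u)$ for all points $u<v$. In particular, it preserves which gaps have length $1$, and it turns inferences into inferences. Two judgments are \emph{similar} if they have the same normal form. When an inference is normalized, its conclusion and premises are replaced by similar ones.

A \emph{sketch} is a finite tree whose nodes carry inferences, with one child for each premise, such that the conclusion at the child is similar to that premise. We identify their points in increasing order. The sketch defines a weighted directed graph, whose vertices are the points of all nodes modulo these identifications. Each node contributes
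\begin{itemize}
\item an edge of weight $0$ from $v$ to $u$, for all its points $u<v$, and
\item an edge of weight $1$ from $u$ to $u+1$, if both are among its points.
\end{itemize}
Let $G_x$ be the graph of the subtree at node $x$. If $y$ is a child of $x$, then $G_y$ meets the rest of $G_x$ only in the points of the conclusion at $y$.

An \emph{interval} of a judgment is an interval $[u,v]$ between any two of its points $u<v$. A \emph{selector} for an inference assigns to each interval of the conclusion a gap of the inference that lies inside it. Given a selector, a \emph{link} leads from an interval $[u,v]$ of the conclusion to any interval $[u',v']$ of a premise that contains the gap selected for $[u,v]$. The link has \emph{cost} $0$ if $[u,v]\subseteq[u',v']$, and cost $1$ otherwise.

In a sketch with a selector at each node, a \emph{thread} is a sequence of intervals along a branch, each joined to the next by a link. Its cost is the sum of the costs of its links. A thread is \emph{closed} if the gap selected for its last interval has length $1$.

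\begin{lemma}\label{lem:path}
In a sketch with arbitrary selectors, let $[u,v]$ be an interval of the conclusion at node $x$. If $G_x$ has a path of weight $w$ from $u$ to $v$, then $w\ge\min(s,v-u)$, and some closed thread starting at $[u,v]$ has cost less than $w$.
\end{lemma}

\begin{proof}
We use induction on the height of $x$. Cut the path wherever it visits a point of $x$. Each piece is an edge contributed by $x$, or a path in $G_y$ between points of the conclusion at some child $y$. Call a piece from $u'$ to $v'$ \emph{forward} if $u'<v'$. A forward piece has weight at least $\min(s,v'-u')\ge1$. For an edge of $x$ this holds by definition, and otherwise it follows from the induction hypothesis and similarity. The intervals $[u',v']$ of the forward pieces cover $[u,v]$. Hence $w\ge\min(s,v-u)$.

Some forward piece, say from $u'$ to $v'$ with weight $w'$, covers the gap selected for $[u,v]$. If it is an edge of $x$, then this gap has length $1$, and $[u,v]$ alone is a closed thread of cost $0<w$. Otherwise there is a link from $[u,v]$ to $[u',v']$, and by induction a closed thread from $[u',v']$ of cost less than $w'$. If the link has cost $0$, we are done. If it has cost $1$, then $[u',v']$ does not cover $[u,v]$. So there is another forward piece, and $w\ge w'+1$, which again gives the claim.
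\end{proof}

\subsection{The game}

We use three published facts.
\begin{enumerate}
\item[(F1)] A nondeterministic B\"uchi automaton with $q$ states can be converted into a deterministic parity automaton with $2^{O(q\log q)}$ states and $O(q)$ priorities, in time polynomial in this number of states and the size of the alphabet~\cite{piterman}.
\item[(F2)] In a finite parity game, one of the players has a positional winning strategy~\cite{ej}.
\item[(F3)] The winner of a parity game with $g$ nodes and $d$ priorities can be found in time $g^{O(1)}+2^{O(d\log d)}$~\cite{calude}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:stretch}]
Let $(H,\delta)$ be the target with all gaps in $\Gamma$ set to length $s$, and let $J_0$ be the normal form of $(H,\delta,\bot)$. The gaps outside $\Gamma$ keep their lengths in $J_0$. Let $U_0$ be the set of intervals of $J_0$ that contain a gap from $\Gamma$.

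Prover and Sceptic play on positions $(J,U)$, where $J$ is a judgment in normal form and $U$ is a set of its intervals. They start at $(J_0,U_0)$. A round has two moves.
\begin{enumerate}
\item Prover chooses an inference in normal form whose conclusion is similar to $J$, and a selector that assigns a gap of length $1$ to no interval in $U$. If she cannot, she loses. If she can and the inference has no premises, she wins.
\item Sceptic chooses a premise, and a set of links from intervals in $U$ to intervals of that premise, no two with the same endpoint. The new position consists of the normal form of the premise and the endpoints of these links.
\end{enumerate}
Prover wins an infinite play iff the chosen links contain an infinite thread of infinite cost.

\emph{Solving the game.}
The points of an inference in normal form lie in $[0,sm]$. In the game, such an inference is determined by its kind, the at most two steps of its assumptions, $O(k)$ literals, and possibly an instance of $\Psi$. So there are $(smN)^{O(k)}$ of them, each with at most $N+k+2$ premises. We name an interval by the ranks of its two points. Then there are at most $m^2$ intervals, and $2^{O(m^2\log m)}$ selectors, sets $U$, and admissible sets of links.

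A B\"uchi automaton with $O(m^2)$ states reads the sets of links, guesses a thread, and checks that infinitely many of its links have cost $1$. We determinize it by (F1) and take the product with the game. The result is a parity game of size $Q(s)$ with $O(m^2)$ priorities. By (F3), its winner is found in time $Q(s)$. Let $R\le Q(s)$ be a bound, computed from $N$, $k$ and $s$, on the number of Prover's positions in the product, and set
\[
B(s)=\max\bigl(s,\;m^{Rm^2}\bigr).
\]
Clearly (a) implies (b). By (F2), it remains to show that (a) holds if Prover wins, and that (b) fails if Sceptic wins.

\emph{Suppose that Prover wins.}
Fix $n\ge s$. We let her winning strategy play against all choices of premises, while Sceptic chooses links as follows. He keeps a score for each interval in $U$, initially $0$. For each interval of the premise, he looks for a link into it from $U$ that minimizes the score of the source plus the cost of the link. If this minimum exists and is at most $mn$, he chooses one such link, and the minimum becomes the new score.

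Every thread made of chosen links has cost at most $mn$. So Prover would lose any infinite play, and all these plays are finite. By K\"onig's lemma they form a sketch with selectors, whose conclusion is similar to $J_0$. By induction on its length, every thread of this sketch that starts in $U_0$ and has cost $c\le mn$ ends in the current set $U$, in an interval with score at most $c$. Since Prover's moves are legal, no such thread is closed.

Write $\mathit{dist}$ for the distance in the graph of the sketch. For a point $u$ of $J_0$, let $u^*$ be its position when all gaps in $\Gamma$ have length $n$. We claim that
\begin{equation}\label{eq:dist}
v^*-u^*\le\mathit{dist}(u,v)\qquad\text{for all points $u,v$ of $J_0$.}
\end{equation}
This is trivial if $v\le u$. If $[u,v]\in U_0$, then Lemma~\ref{lem:path} gives $\mathit{dist}(u,v)>mn\ge v^*-u^*$. For any other interval, $v^*-u^*=v-u\le s$, and the same lemma gives $\mathit{dist}(u,v)\ge v-u$.

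For every vertex $z$, define
\[
\tau(z)=\min\Bigl(\max_u u^*,\ \min_u\bigl(u^*+\mathit{dist}(u,z)\bigr)\Bigr),
\]
where $u$ ranges over the points of $J_0$. By~\eqref{eq:dist}, $\tau(u)=u^*$ for these points. An edge of weight $w$ from $z$ to $z'$ gives $\tau(z')\le\tau(z)+w$. So $\tau$ is a retiming of the points of each node. A premise and the conclusion at the corresponding child have the same image, since their points are identified. By Lemma~\ref{lem:retime}, applied from the leaves to the root, the target holds when all gaps in $\Gamma$ have length $n$. As $n$ was arbitrary, (a) follows from Proposition~\ref{prop:shrink}(ii).

\emph{Suppose that Sceptic wins.}
Fix a positional winning strategy for him in the product. Assume (b), and take a derivation that witnesses it. Its conclusion has the normal form $J_0$. At each inference of the derivation, select for each interval a longest gap inside it. Prover follows this derivation along the premises chosen by Sceptic, playing the normal forms of its inferences with these selectors.

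The derivation is finite and Prover cannot win, so at some moment her intended move is illegal. Then a gap of length $1$ is selected for an interval in $U$. Following the chosen links backwards, we obtain a closed thread that starts in $U_0$. Let $c$ be its cost.

We first show that $c<Rm^2$. Otherwise, consider the start of the thread and the moments just after its links of cost $1$. At two of these $c+1$ moments, both the product position and the interval of the thread are the same. Prover can repeat forever her moves between these two moments. Sceptic's positional strategy repeats its answers, and the chosen links then contain a thread of infinite cost. This contradicts the choice of his strategy.

Now measure the intervals of the thread in the original derivation. Each consists of fewer than $m$ gaps of its inference. Since a longest gap is selected, the last interval has length at most $m$. A link of cost $0$ does not decrease the length, and a link of cost $1$ divides it by at most $m$. So the first interval has length at most $m^{c+1}\le B(s)$. But it contains a gap from $\Gamma$, which is longer than $B(s)$. This contradiction shows that (b) fails.
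\end{proof}

\subsection{Consequences for idling problems}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The target $(H_n,\emptyset)$ has the single gap $[0,n]$. By Proposition~\ref{prop:shrink}(i), it holds iff horizon $n$ is $k$-refuted. By Proposition~\ref{prop:shrink}(ii), these horizons form an initial segment. The rest is Theorem~\ref{thm:stretch} for the target $(H_2,\emptyset)$, with $s=2$ and $\Gamma=\{[0,2]\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gears}]
We encode the gears with fluents $g_{j,c}$ for $0\le j\le r$ and $1\le c\le4$, and no events. The state constraints are $\{\T g_{j,c+1},\F g_{j,c}\}$ and
\[
\{\F g_{j+1,1},\T g_{j,1}\},\qquad\{\T g_{j+1,4},\T g_{j,1}\},\qquad\{\T g_{j+1,2},\F g_{j+1,3},\F g_{j,4}\}.
\]
The other nogoods are $\{\T g_{j,c+1},\F g'_{j,c}\}$ and $\{\T g'_{j,c+1},\F g_{j,c}\}$. They become state constraints under $\iota$, so $\Psi$ is idling. Let $I$ make all fluents false, and let $F=\{\T g_{r,4}\}$.

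By induction, gear $j$ can move from $0$ to $4$, or back, with all lower gears at $0$ before and after. Indeed, move gear $j+1$ to $1$, gear $j$ to $4$, gear $j+1$ to $3$, gear $j$ back to $0$, and gear $j+1$ to $4$. Hence the problem is solvable.

We show by induction on $j$ that $\{\F g_{j,1}[t],\T g_{j,4}[u]\}$ is $2$-learnable if $|t-u|<2^j$. For $j=0$ we have $t=u$, and the state constraints give a conflict. Now assume $\F g_{j+1,1}[t]$ and $\T g_{j+1,4}[u]$, where $|t-u|<2^{j+1}$. Propagation gives $\F g_{j,1}$ at both $t$ and $u$. Every step $w$ between them is at distance less than $2^j$ from one of them, so the learned nogoods give $\F g_{j,4}[w]$. We also have $\F g_{j+1,2}[t]$. Going from $t$ towards $u$, the literal $\F g_{j+1,2}$ at one step gives $\F g_{j+1,3}$ and then $\F g_{j+1,2}$ at the next. At $u$ this leads to a conflict. The case $j=r$ and Proposition~\ref{prop:shrink}(i) complete the proof.
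\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
Let $c_0=1$, $c_{i+1}=B(2kc_i)$ and $c=c_{2k}+1$. For a nogood $\delta$ with $|\delta|\le k$, let $\hat\delta$ result from shortening all gaps longer than $c$ to length $c$. We claim that $\delta$ is $k$-learnable iff $\hat\delta$ is.

One direction is Proposition~\ref{prop:shrink}(ii). For the other, let $\hat\delta$ be $k$-learnable, and assume that some gap was shortened. Since $\hat\delta$ has at most $2k-1$ gaps, there is an $i<2k$ such that no gap length lies in $(c_i,c_{i+1}]$. Let $s=2kc_i$, and let $\Gamma$ consist of the gaps of $\hat\delta$ longer than $c_{i+1}=B(s)$. It includes all shortened gaps, and the other gaps have total length at most $s$. By Theorem~\ref{thm:stretch} for the target $(\emptyset,\hat\delta)$, the nogood $\delta$ is $k$-learnable.

Up to shifting, finitely many nogoods of size at most $k$ have no gap longer than $c$. By Proposition~\ref{prop:shrink}(i), saturation at a finite horizon decides which of them are $k$-learnable. For each one that is, with gap lengths $g_1,\dots,g_r$, output the schema with the condition $T_i-T_{i-1}\le g_i$ for every $i$ with $g_i<c$. Every $k$-learnable $\delta$ is an instance of the schema of $\hat\delta$. Conversely, if $\delta$ is an instance of an output schema, then $\hat\delta$ arises from a $k$-learnable nogood by shifting and shortening gaps. So $\delta$ is $k$-learnable by the claim.
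\end{proof}

\subsection{Internal programs}

\begin{proof}[Proof of Theorem~\ref{thm:machine}]
Every set of atoms has the successor $\{a\}$ and the predecessor $\{b\}$, since these transitions falsify the guard and respect the two unguarded nogoods. So the program is internal. Since $L_k(\Delta,H)$ is monotone in $k$ and $\Delta$, it suffices to prove the following two statements.

\emph{If a counter reaches $n$, then $\emptyset\in L_2(\Psi[1,n],H_n)$.}
Propagation from $H_n$ makes $a$ and $b$ true at all steps in $[0,n]$. So all guards hold, and \eqref{n:name}--\eqref{n:zero} are available at all these steps. Consider the run of $M$ up to the first configuration in which a counter equals $n$. We show that, for every configuration $(q,t_1,t_2)$ of this run and all $h$ and $\ii$, the nogood
\[
\eta_h(q,t_1,t_2,\ii)=\{\T y^h_{q,\ii}[t_h],\ \T x_{i_{3-h}}[t_{3-h}]\}
\]
is learned. By \eqref{n:def} and \eqref{n:keep}, the literals of $\eta_1$ propagate those of $\eta_2$, and conversely. So it suffices to treat one value of $h$ for each configuration.

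For $(q_0,0,0)$, the conflict comes from \eqref{n:def} and \eqref{n:start}. Let an instruction $(q,h,\mathit{op},p)$ be applied to $(q,t_1,t_2)$, and assume the literals of $\eta_h$ for the next configuration and some $\ii$. One of them is $\T x_{i_{3-h}}[t_{3-h}]$. So the nogoods $\eta_h(q,t_1,t_2,\ii[h{:=}j])$, which are already learned, propagate $\F y^h_{q,\ii[h:=j]}[t_h]$ for every name $j$. According to $\mathit{op}$, this violates \eqref{n:zero} at step $0$, \eqref{n:inc} at step $t_h+1$, or \eqref{n:dec} at step $t_h$.

Finally, let $(q,t_1,t_2)$ be the last configuration, with $t_h=n$, and assume $\T x_i[n]$. By \eqref{n:end} and \eqref{n:def} we obtain $\T y^h_{q,\ii}[n]$ for all $\ii$ with $i_h=i$. The nogoods $\eta_h$ then give $\F x_j[t_{3-h}]$ for all $j$, which violates \eqref{n:name}. So $\{\T x_i[n]\}$ is learned for every $i$, and \eqref{n:name} yields the empty nogood.

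\emph{If no counter reaches $n$, then $\emptyset\notin L_K(\Psi[\Z],H_n)$.}
A \emph{naming} is a partial injection $g$ from $\Z$ to the names, viewed as a set of pairs. It gives truth values to some variables:
\begin{itemize}
\item The variables $a[t]$, $b[t]$, $\lo[t]$ and $\hi[t]$ are true iff $t\ge0$, $t\le n$, $t=0$ and $t=n$, respectively.
\item If $g(t)$ is defined, then $x_i[t]$ is true iff $g(t)=i$.
\item If $i_1$ and $i_2$ are in the range of $g$, then $u_{q,\ii}[t]$ is true iff $M$ does not reach the configuration $(q,g^{-1}(i_1),g^{-1}(i_2))$.
\item If $x_{i_h}[t]$ is false, so is $y^h_{q,\ii}[t]$. If it is true, then $y^h_{q,\ii}[t]$ has the value of $u_{q,\ii}[t]$, if any.
\end{itemize}
Values persist when $g$ is extended, and each value is already determined by at most two pairs of $g$. As long as $|g|<D$, we can bring any step into the domain, or any name into the range, by adding at most one pair. Three more pairs give a value to any one variable. Four more pairs give values to all variables of an instance $\psi[t]$: it suffices to cover $t-1$, $t$, and the names $i_1$ and $i_2$ that index $\psi$.

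Call a nogood \emph{safe} if no naming makes all its literals true. Every nogood in $\Psi[\Z]$ is safe. This is immediate for the unguarded nogoods and for \eqref{n:name}, \eqref{n:def} and \eqref{n:keep}. Making \eqref{n:start} true would make $(q_0,0,0)$ unreachable. Making \eqref{n:end} true would give a reachable configuration with counter value $n$. Making \eqref{n:zero} true would give a reachable configuration with an unreachable successor. The same holds for \eqref{n:inc} and \eqref{n:dec} at step $t$, by considering $j=g(t-1)$ and $j=g(t)$, respectively. These names exist because the $y$-literals have values. For \eqref{n:dec}, the guard gives $t\ge1$, so the instruction is applicable.

Let $L$ be the set of safe nogoods of size at most $K$. We show that $L$ is closed under learning. Let $\delta\notin L$ with $|\delta|\le K$, and choose a naming $g$ with $|g|\le2K$ that makes $\delta$ true. Let $C$ be the set of literals that no extension of $g$ makes false. Then $C$ contains $H_n\cup\delta\cup\{\top\}$. It contains no complementary literals, because every variable has a value in some extension of $g$.

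Suppose that $\nu\in\Psi[\Z]\cup L$ and $\nu\setminus\{\overline\sigma\}\subseteq C$, but $\sigma\notin C$. Then an extension of $g$ with at most $2K+2$ pairs makes $\overline\sigma$ true. With at most $\max(4,3K)=3K$ further pairs, all variables of $\nu$ receive values. There is room for these pairs, since $D=5K+2$. The resulting naming makes all literals of $\nu$ true, which contradicts its safety. Hence $C$ is closed under propagation, and $\bot\notin\cl(\Psi[\Z]\cup L,H_n\cup\delta)$.

It follows that $L_K(\Psi[\Z],H_n)\subseteq L$. The empty nogood is not safe, so it is not learned.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:undec}]
By Theorem~\ref{thm:machine}, if the counters of $M$ are unbounded, then all horizons of $P_{M,k}$ are $2$-refuted. If their largest value is $\beta$, then exactly the horizons up to $\beta$ are $k$-refuted. This gives (i). For (ii), solvability is decidable by searching the finite transition graph. If $P_{M,k}$ is solvable, then some horizon is not refuted, so $M$ is bounded. An algorithm for the unsolvable problems would therefore decide boundedness. For (iii), a computable bound would let us decide boundedness by testing a single horizon above it.
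\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mso}]
We use monadic second-order logic over $(\Z,<)$. Its theory is decidable by B\"uchi's theorem for $(\mathbb N,<)$~\cite{buchi}, since $\Z$ can be folded onto $\mathbb N$. Two first-order variables $p<p'$ stand for the steps $0$ and $n$.

Disregarding constants, a set of literals is coded by $2|V|$ subsets of $\Z$. Up to shifting, there are finitely many nogoods of size at most $k$ and degree at most $d$. So a set $L$ of such nogoods is also coded by a fixed tuple of subsets. In these codes, it is a first-order property that a set of literals is consistent, contains the assumptions and a given nogood $\delta$, and is closed under propagation by $L$ and by the instances of $\Psi$. Here the instances may range over the steps in $(p,p']$ or over all steps. Propagation reaches a conflict iff no such set exists. Hence it is expressible that $L$ is closed under learning. The empty nogood is learned iff it belongs to every such $L$. Quantifying over all $p<p'$ gives the required sentence.
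\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:degree}]
Call $M$ \emph{certified} if there is a $d$ such that $P_{M,K}$ satisfies $\emptyset\in L_{K,d}(\Psi[\Z],H_n)$ for all $n$. By Proposition~\ref{prop:mso}, the certified machines are recursively enumerable. By Theorem~\ref{thm:machine}, they are all unbounded. The bounded machines are recursively enumerable too, and boundedness is undecidable. So some unbounded machine $M$ is not certified, and $P_{M,K}$ has the stated properties.
\end{proof}

\end{document}
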